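\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newcommand{\alg}{\textsc{Reserve}}
\newcommand{\inc}{\mathrm{inc}}

\begin{document}

\title{The Optimal Asymptotic Competitive Ratio for\\ Online Call Control in Cellular Networks Is 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online call control, requests arrive one at a time at the cells of a hexagonal network with $\omega$ frequencies. Each request is either rejected or permanently given a frequency that is not in use in its own cell or an adjacent one. The aim is to accept as many requests as possible. For large $\omega$, the best competitive ratio of a deterministic algorithm is known to lie between 2 and $7/3$. We prove that it equals 2, by giving a deterministic $(2+O(1/\omega))$-competitive algorithm. Thus randomization gives no asymptotic advantage. In our algorithm, a cell uses only its position in the lattice, its own state and the states of its six neighbors. The same construction gives a randomized algorithm for one frequency that is 2-competitive against an oblivious adversary. This improves the ratio $16/7$ and is also optimal.
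\end{abstract}

\textbf{Keywords:} Online algorithms, Call control, Cellular networks, Competitive analysis

\section{Introduction}

A cellular network serves many users with few frequencies by reusing each frequency in cells that do not interfere. When demand exceeds the bandwidth, some calls must be refused. Accepting every call that fits is a poor policy, because one call can make its frequency useless in three cells that could all have used it. The \textit{call control problem} asks how much is necessarily lost by making these decisions without knowing the future. We answer this question for the standard hexagonal network when the bandwidth is large.\\

\noindent\textbf{Problem Statement:}

The cells are the hexagons of the regular tiling of the plane, or any subset of them. Two cells are \textit{neighbors} if they share an edge. There are $\omega$ frequencies. A finite sequence $\sigma$ of requests arrives online, each request at some cell. The algorithm must immediately reject the request or assign it a frequency that is not in use in that cell or in a neighbor. Accepted calls never terminate and keep their frequencies. The objective is to maximize the number of accepted requests. A missing cell can be treated as a cell without requests, so we work in the whole tiling.\\

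\noindent\textbf{Performance Measure:}

Write $A(\sigma)$ for the number of requests accepted by an online algorithm and $O(\sigma)$ for the offline optimum. The algorithm is \textit{$c$-competitive} if $O(\sigma)\le c\,A(\sigma)$ for all $\sigma$. Its \textit{asymptotic competitive ratio} is
$$\limsup_{\omega\to\infty}\ \sup_\sigma \frac{O(\sigma)}{A(\sigma)}.$$
For a randomized algorithm, $A(\sigma)$ is the expected number of accepted requests and $\sigma$ is fixed in advance, i.e., the adversary is oblivious. Our results are unchanged if only sequences with a very large optimum are considered, as in~\cite{CCH10}.\\

\noindent\textbf{Related Works:}

Pantziou, Pentaris and Spirakis~\cite{PPS02} analyzed greedy and randomized call control in general interference graphs. In cellular networks, the greedy algorithm has ratio 3, and no deterministic algorithm does better when $\omega=1$. Caragiannis, Kaklamanis and Papaioannou used randomization to reach 2.651 for one frequency~\cite{CKP02}. They later reached $16/7$ and proved a lower bound of 2 for randomized algorithms~\cite{CKP08}.

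Ye, Han and Zhang~\cite{YHZ10} showed that a large bandwidth also helps deterministic algorithms. They obtained the asymptotic ratio $5/2$ and a lower bound of 2. Chan, Chin, Han, Lam, Ting and Zhang~\cite{CCH10} (see also~\cite{ZCT12}) lowered the upper bound to $7/3$. Their algorithm keeps a private set of frequencies for each of three colors, together with one common set. They proved that $7/3$ is the limit of such algorithms and asked for the remaining gap to be closed. We know of no published improvement on $7/3$ or $16/7$.

Several ingredients of our algorithm have earlier sources. Periodic subnetworks defined by colorings underlie the algorithms of~\cite{CKP08}. Neighbors consume a shared set of frequencies from opposite ends in the triangle-free algorithm of~\cite{CCH10}, and the analysis there also lets cells compensate their neighbors. Borrowing frequencies that nominally belong to other cells is a classical technique in frequency assignment~\cite{KN96,NS01}.\\

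\noindent\textbf{Our Contributions:}

We close the gap for cellular networks. For every $\omega\ge24$, with $m=\lfloor\omega/24\rfloor$, we give a deterministic algorithm with competitive ratio at most $2(1+1/m)(1+2/m)$ (Theorem~\ref{thm:main}). For $\omega=1$, we give a 2-competitive randomized algorithm (Theorem~\ref{thm:rand}). By the known lower bound, the optimal asymptotic ratio is exactly 2, with or without randomization. The optimal randomized ratio for one frequency is exactly 2 as well.

\section{Call Control in Cellular Networks}

The algorithm distributes half of the frequencies according to the 3-coloring of the cells, and the other half along straight lines of cells. A cell that has a single busy neighbor may borrow frequencies from the adjacent lines. Each cell reserves its frequencies in small steps, so that a cell with few requests does little harm to its neighbors.

We identify the cells with the points of the triangular lattice. Let $e_0,\dots,e_5$ be its unit vectors in cyclic order, and fix the proper 3-coloring. The neighbors of a cell $v$ form two monochromatic \textit{sides},
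$$\{v+e_0,\,v+e_2,\,v+e_4\}\quad\text{and}\quad\{v+e_1,\,v+e_3,\,v+e_5\}.$$
An independent set of neighbors of $v$ either lies in one side or consists of two opposite cells.

Divide the frequencies into $m=\lfloor\omega/24\rfloor$ \textit{blocks} of size 24 and discard the rest. Divide each block into twelve \textit{bands} of two frequencies, as follows.
\begin{itemize}
\item For each color there is a \textit{private band}, owned by the cells of that color.
\item For each pair of colors there is a \textit{side band}, owned by the cells of these two colors.
\item For each of the three lattice directions there are two \textit{line bands}. Number the lattice lines of that direction consecutively. The cells on even lines own one band, and the cells on odd lines own the other.
\end{itemize}
Thus a cell owns one private band and five \textit{shared} bands: one for each of its sides, and one for each line through it. Two neighbors $u,v$ have exactly one side band and one line band in common. The other line band in the direction of $uv$ is the \textit{spare band} of $uv$. Neither $u$ nor $v$ owns it. The neighbors of $v$ that own it are the four cells off the line $uv$, and they form two adjacent pairs.

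The owners of a shared band induce a bipartite graph. Fix a bipartition. One class regards the lower frequency of the band as its \textit{first} frequency, and the other class regards the higher one as first.\\

\noindent\textbf{Reservations in a Block:}

The following notions refer to one block. Different blocks have separate states.

A cell has a \textit{claim} in $\{0,1,2\}$ on each of its shared bands. Claim 1 stands for its first frequency and claim 2 for both frequencies. Claims start at 0 and never decrease. A cell is initially \textit{idle}. It may later become \textit{open}, and then \textit{closed}. Open and closed cells are \textit{active}. A cell with claim 2 on all five shared bands is a \textit{center}.

The two steps below designate some cells as \textit{satellites}, \textit{borrowers} or \textit{waivers}, and allow a waiver to \textit{pin} one neighbor. A shared band of $v$ is \textit{blocked at $v$} if some neighbor has claim 2 on it, or if a neighboring satellite has taken it. For neighbors $u,v$, put
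$$h(u,v)=\begin{cases}1&\text{if $u$ has pinned $v$,}\\
\text{the claim of $u$ on the side band shared with $v$}&\text{otherwise.}\end{cases}$$

\noindent\textbf{Opening an idle cell $v$.}
\begin{enumerate}
\item If $v$ has exactly one active neighbor $u$, and $u$ is a center, then $v$ becomes a \textit{satellite} of $u$. It takes both frequencies of the spare band of $uv$, and claims 1 on each of the two line bands that it does not share with $u$. The side band that it does not share with $u$ is its \textit{far band}.
\item Otherwise, $v$ claims 1 on each of its shared bands that is not blocked at $v$.
\end{enumerate}

\noindent\textbf{Closing an open cell $v$.} Let $H(v)$ be the set of neighbors $u$ with $h(u,v)>0$ at this moment. First, $v$ raises its claim from 1 to 2 on each line band on which no neighbor has a positive claim. If $v$ is not a satellite, it then applies the first applicable rule below.
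\begin{enumerate}
\item If $v$ has exactly one active neighbor $u$, and $h(u,v)=1$, then $v$ becomes a \textit{borrower}. It takes one frequency of the spare band of $uv$ that $u$ has not taken.
\item If one side of $v$ is entirely idle, $|H(v)|\ge2$, and some $u\in H(v)$ has $h(u,v)=1$, then $v$ becomes a \textit{waiver}. It chooses one such $u$. If its claim on the side band shared with $u$ is 0, it pins $u$.
\item Otherwise, $v$ raises its claim from 1 to 2 on each side band whose side is disjoint from $H(v)$.
\end{enumerate}
Closing never changes a claim of 0. A borrower has claim 1 on both side bands. A waiver has claim 1 on the band of its idle side and claim at most 1 on the other side band.

A cell \textit{reserves} its private band, the frequencies it takes and the frequencies it claims, with one exception. If it claims a frequency that a neighboring borrower has taken, the claim stands but the frequency is not reserved. We say that the borrower \textit{causes a loss} to this cell.

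\begin{fact}\label{fact:claims}
\begin{enumerate}[(i)]
\item The claims of two neighbors on a common band sum to at most 2. A band on which $v$ has a positive claim is never blocked at $v$.
\item If an active cell has claim 0 on one of its shared bands, then this band was blocked when the cell opened, or the cell is a satellite and this is its far band.
\item A pinned cell has claim 1 on the side band shared with the cell that pinned it. Once $h(u,v)=h(v,u)=1$ holds, it holds forever.
\end{enumerate}
\end{fact}
\begin{proof}
Claims are made only on unblocked bands, and are raised only if no neighbor has a positive claim. When a satellite takes a band, all its neighbors that own this band are idle. This gives (i), and (ii) is immediate from the opening rule.

Suppose that $v$ pins $u$. Then $v$ has claim 0 on their side band. By induction on time, $u$ has not pinned $v$, so the value $h(u,v)=1$ is a claim. Finally, the closing rule never raises a claim toward a neighbor with a positive value of $h$.
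\end{proof}

\begin{fact}\label{fact:feasible}
The steps are well defined, and neighbors reserve disjoint sets of frequencies. No two satellites are neighbors. A borrower $v$ has claim 2 on at least two line bands and causes at most two losses. If it causes a loss to $x$, then $x$ was idle when $v$ closed, $x$ is not a satellite, and $v$ has claim 2 on the line band shared with $x$.
\end{fact}
\begin{proof}
Neighbors claim disjoint frequencies, by Fact~\ref{fact:claims}(i) and the choice of first frequencies. When a cell takes a frequency, the neighbors that own it are idle. Later they either find the band blocked or suffer a loss if they claim that frequency.

Suppose that two neighbors both take frequencies. The earlier one is then the only active neighbor of the later one. It is not a center, so the later one is a borrower. A satellite has $h=0$ toward every neighbor, so the earlier one is a borrower too. It took only one frequency, and the later one can and does avoid it.

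Let $v$ be a borrower, and let $u$ be its only active neighbor when it closes. As $u$ is not a satellite, $v$ has claim 2 on the two line bands not shared with $u$. The four neighbors that own the spare band lie on these two lines. They form two adjacent pairs, and at most one cell in each pair claims the taken frequency. None of them becomes a satellite, because $v$ is active and is not a center.
\end{proof}

We now state the algorithm. Initially, every cell has reserved its private band in each block.

\begin{algorithm}[H]
\caption{\alg: handling a request at a cell $v$}
\begin{algorithmic}[1]
\While{$v$ has no unused reserved frequency and $v$ is not closed in every block}
\If{$v$ is idle in some block}
\State among these blocks, choose one with the fewest bands blocked at $v$, and open $v$ in it.
\Else
\State close $v$ in any block in which it is open.
\EndIf
\EndWhile
\State Assign an unused reserved frequency of $v$ if there is one. Otherwise, reject the request.
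\end{algorithmic}
\end{algorithm}

By Fact~\ref{fact:feasible}, the algorithm causes no interference. The idea of the analysis is as follows. The cells in which the optimum uses a given frequency form an independent set $I$. Within a block, we use the reservations outside $I$ to top up every closed cell of $I$ to 12 frequencies, which is half of the block. We then average over $I$ and sum over the blocks to deal with the cells that are not closed.\\

\noindent\textbf{Payments:}

Until the end of Lemma~\ref{lem:block}, we fix one block and the state reached by an arbitrary finite sequence of opening and closing steps. Define
$$n(v)=2+(\text{sum of the claims of }v)+(\text{frequencies taken by }v)-(\text{losses caused by }v).$$
The active cells together reserve at least $\sum_{v\text{ active}}n(v)$ frequencies. A cell $v$ that is not closed reserves at most $n(v)$.

Each cell $v$ receives the following \textit{line payments} and \textit{side payments} from its neighbors.
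\begin{itemize}
\item[(L1)] If $v$ and a neighbor $u$ both have claim 1 on their common line band, then $u$ pays 1.
\item[(L2)] For each line band blocked at $v$, one neighbor pays 2. The payer is a satellite that took the band, if there is one. Otherwise it is the first neighbor whose claim on the band reached 2.
\item[(S1)] If $h(u,v)=h(v,u)=1$, then $u$ pays 1.
\item[(S2)] For each side band blocked at $v$, the first neighbor whose claim on it reached 2 pays 2. Nothing is paid if $v$ is a satellite and this is its far band.
\item[(S3)] If $v$ is a borrower that causes a loss to $u$, and $h(u,v)=0$, then $u$ pays 1.
\end{itemize}
At most one of (S1)--(S3) applies to an ordered pair of cells. Payments under (L1) and (S1) are always made in both directions, and we call them \textit{mutual}.

\begin{fact}\label{fact:first}
If $u$ pays $v$ under (S2), then $v$ was idle when $u$ closed.
\end{fact}
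\begin{proof}
The claim of $v$ on this band is 0. If $v$ had been active, Fact~\ref{fact:claims}(ii) would show that the band was already blocked at $v$, or was the far band of the satellite $v$. In either case $u$ would not pay.
\end{proof}

Let $\inc(v)$ be the total that $v$ receives, and let $\rho(v)$ be the part that comes from mutual payments. For an idle cell, let $f(v)$ be the number of bands blocked at $v$. For an open cell, let $f(v)$ be the number that were blocked when it opened, and let $k(v)$ be the sum of its claims. An open satellite has $f=k=2$ and $n=6$. Any other open cell has $k=5-f$ and $n=7-f$.

\begin{lem}\label{lem:income}
The quantity $n(v)+\inc(v)$ is at least $2+2f(v)$ if $v$ is idle, at least $12-k(v)+\rho(v)$ if $v$ is open, and at least $12$ if $v$ is closed.
\end{lem}
\begin{proof}
Each of the $f(v)$ bands brings a payment of 2. This gives the first two bounds.

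Let $v$ be closed. On each shared band, the claim of $v$ plus the payments for that band is at least 2, with three exceptions.
\begin{itemize}
\item A satellite is short by 2 on its far band, but it has taken two frequencies.
\item A borrower may be short by 1 on the side band that it did not raise toward its idle side, but it has taken one frequency.
\item A waiver may be short by 1 on the band of its idle side. On its other side band, it either has claim 1 and receives at least two payments under (S1), or receives 2 under (S2) and 1 from the cell it pinned. So that band contributes at least 3.
\end{itemize}
Finally, each cell to which a borrower $v$ causes a loss pays it 1 under (S1) or (S3). Such a cell is not in $H(v)$, so this payment was not needed above. It offsets the loss in $n(v)$.
\end{proof}

Now fix an independent set $I$. The \textit{balance} of a cell $u\notin I$ is $n(u)$ minus its payments to cells of $I$. An idle cell has balance 2.

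Call an active cell $u\notin I$ \textit{regular} if it is not a satellite and its neighbors in $I$ lie in one side. This side is its \textit{front} (chosen arbitrarily if there are no such neighbors), and the other side is its \textit{back}. Let $a(u)$ and $b(u)$ be its claims on the front and back side bands. Let $P(u)$ be the sum of its side payments to $I$. Put $\beta(u)=1$ if $u$ is a borrower, and $\beta(u)=0$ otherwise. The balance of $u$ is at least the sum of its \textit{side account}
$$s(u)=2+a(u)+b(u)-\beta(u)-P(u)$$
and its \textit{line account}, which is the sum of its line claims minus its line payments to $I$.

A regular cell is \textit{primary} if $P=6$, i.e., if it pays three cells of $I$ under (S2). A primary cell $u$ is \textit{needy} if $b(u)<2$, and its \textit{deficit} is $2-b(u)=-s(u)$. A regular borrower with $P=3$ is \textit{exhausted}.

\begin{lem}\label{lem:balance}
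Let $u\notin I$ be active.
\begin{enumerate}[(i)]
\item If $u$ is regular, its line account is nonnegative. Moreover, $s(u)\ge b(u)$ unless $u$ is primary or exhausted, and $s(u)\ge0$ unless $u$ is needy.
\item If $u$ is a satellite, its balance is at least $-1$. It is negative only if $I$ contains two opposite neighbors of $u$ off the line through $u$ and its center.
\item In all other cases the balance of $u$ is nonnegative.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Each line through $u$ contains at most one neighbor in $I$, and $u$ pays it at most its claim on that line. If $a(u)=2$, then $P(u)\in\{0,2,4,6\}$. If $a(u)=1$, then $P(u)\le3$. If $a(u)=0$, some front cell has claim 2 on the front band and receives no side payment from $u$, so $P(u)\le2$. A borrower has $a=b=1$, and the assertions follow.

(ii) Let $l,l'\in\{1,2\}$ be the two positive claims of $u$, so $n(u)=4+l+l'$. It pays only its four neighbors off the line through its center. It pays at most $2+l$ to each cell of one opposite pair and at most $2+l'$ to each cell of the other. At most two of the four lie in $I$. The balance is therefore nonnegative unless these two are opposite, and then it is at least $-|l-l'|$.

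(iii) Here $u$ is not a satellite and has exactly two neighbors in $I$, which are opposite. Let $l$ be its claim on their line, and let $a,b$ be its side claims. By Fact~\ref{fact:feasible}, $n(u)\ge2+a+b+l$, even if $u$ is a borrower.

If $l=0$, then $u$ pays at most $a+b+2$. If $l>0$, then (S3) applies to neither cell, again by Fact~\ref{fact:feasible}. If $u$ has pinned neither cell, it pays at most $a+b+2l$, which suffices.

Suppose that $l>0$ and that $u$ has pinned one of the two cells, say $x$. Its side payments total at most $a+b+1$, so it is enough to bound its line payments by 2. This is clear for $l=1$. For $l=2$, the cell $x$ was active when $u$ closed and has claim 0 on the line band. The band was thus already blocked at $x$, and $u$ makes no line payment to $x$.
\end{proof}

The main task is to cover the deficits of the needy cells. We first examine their surroundings.

\begin{lem}\label{lem:primary}
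Let $p$ be primary and let $y$ be a back neighbor of $p$.
\begin{enumerate}[(i)]
\item The cell $y$ is not in $I$. Its neighbors in $I$ have the color of the front of $p$, and $p$ is its only primary neighbor.
\item Suppose that $y$ was active when $p$ closed, and let $g$ be a common neighbor of $p$ and $y$. Then $g$ is neither a borrower nor a waiver. Hence $g$ receives no payment under (S1) or (S3) for a side band blocked at $g$.
\item Suppose that $y$ was a satellite when $p$ closed. Then $p$ and the center of $y$ are opposite neighbors of $y$. Hence $y$ neither claims nor takes a frequency of a band owned by $p$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The cell $y$ is adjacent to two front cells of $p$, so all its neighbors in $I$ have their color. A second primary neighbor of $y$ would therefore have the color of $p$ and share a front cell with $p$. Both would pay that cell for the same band under (S2), which is impossible.

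(ii) By Fact~\ref{fact:first}, $g$ was idle when $p$ closed. From then on it has a blocked side band, and it has the active neighbors $p$ and $y$ on different sides.

(iii) The center of $y$ closed before $y$ opened, and thus before $p$ closed. It is not a common neighbor of $y$ and $p$, by Fact~\ref{fact:first}. If it had the color of $p$, it would share a front cell with $p$ and would have reached claim 2 on that band first. Only the opposite position remains.
\end{proof}

A \textit{witness} of a primary cell $p$ is a back neighbor that was active when $p$ closed, is not a satellite, and has claim 0 on the side band shared with $p$. A witness is regular and has $b=0$. Every neighbor that was active when $p$ closed is a back neighbor. It is a witness, or a satellite as in Lemma~\ref{lem:primary}(iii), or a cell with a positive claim on the back band of $p$.

\begin{figure}[htbp]
\centering
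\begin{tikzpicture}[scale=1.35,
 c/.style={circle,draw,fill=white,minimum size=8mm,inner sep=0pt,font=\small},
 g/.style={c,fill=gray!30}]
\begin{scope}
\foreach \t in {0,60,...,300}{\draw (0,0)--(\t:1); \draw (\t:1)--(\t+60:1);}
\node[c] at (0,0) {$y$};
\node[c] at (180:1) {$p$};
\node[g] at (120:1) {$g$};
\node[g] at (240:1) {};
\node[c] at (60:1) {$w$};
\node[c] at (0:1) {$g'$};
\node[c] at (300:1) {};
\node at (0,-1.55) {(a)};
\end{scope}
\begin{scope}[xshift=5cm]
\foreach \t in {0,60,...,300}{\draw (0,0)--(\t:1); \draw (\t:1)--(\t+60:1);}
\draw (-0.5,0.866)--(-1.5,0.866)--(-2,0)--(-1.5,-0.866)--(-0.5,-0.866);
\draw (-1.5,0.866)--(-1,0)--(-1.5,-0.866);
\draw (-2,0)--(-1,0);
\node[c] at (0,0) {$v$};
\node[c] at (-1,0) {$u$};
\node[g] at (0:1) {$e_0$};
\node[c] at (60:1) {$e_1$};
\node[g] at (120:1) {$e_2$};
\node[g] at (240:1) {$e_4$};
\node[c] at (300:1) {$e_5$};
\node[g] at (-2,0) {$2e_3$};
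\node[c] at (-1.5,0.866) {$q'$};
\node[c] at (-1.5,-0.866) {$q$};
\node at (-0.5,-1.55) {(b)};
\end{scope}
\end{tikzpicture}
\caption{(a) A draw through a witness $y$. (b) A needy cell $v$ that is tight with $u$. Shaded cells are in $I$. The cell $g'$ may or may not be in $I$.}\label{fig:local}
\end{figure}

\begin{lem}\label{lem:transfer}
Amounts can be transferred among the active cells outside $I$ so that all balances become nonnegative, and every open cell $u\notin I$ keeps a balance of at least
$$k(u)-\rho(u)+\max\{2-f(u),0\}.$$
\end{lem}
\begin{proof}
We describe one kind of transfer, use it with others to cover the needy cells, and then check what each cell gives away.

\medskip\noindent\textit{Draws.}
Let $y$ be a witness of a primary cell $p$, as in Figure~\ref{fig:local}(a). The side payment of $y$ to each of their two common neighbors is at most $a(y)$. Indeed, these neighbors are not borrowers, and if $a(y)=0$ then $y$ is not a waiver. We allow $p$ to \textit{draw} an amount $\delta$ through $y$ in two situations:
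\begin{itemize}
\item $\delta=2$, if $y$ makes no side payment to one of the two common neighbors;
\item $\delta=1$, if $a(y)\le1$.
\end{itemize}
Let $g'$ be the third front cell of $y$. Let $\mu$ be the side payment of $y$ to $g'$ if $g'\in I$, and let $\mu=0$ otherwise. In both situations, $\mu\le\delta$ and $s(y)\ge\delta-\mu$.

When $y$ opened, its back band was blocked by a neighbor $w$ with claim 2. The cell $w$ has the color of $p$ and closed before $p$. It is adjacent to $g'$ and to a common neighbor $g$ of $p$ and $y$. In the draw, $y$ supplies $\delta-\mu$ and $w$ supplies $\mu$, both from their side accounts.

If $\mu>0$, then $g,g'\in I$, so $w$ is regular with $b(w)=2$. Since $p$ pays $g$ under (S2), we have $a(w)\le1$. By Lemma~\ref{lem:primary}(ii), $w$ makes no side payment to $g$.

\medskip\noindent\textit{Covering the needy cells.}
Let $v$ be needy with deficit $d$. When $v$ closed, its front was idle and it applied closing rule 3. Hence $H(v)$ is a nonempty subset of its back. Since rule 2 did not apply, either $|H(v)|=1$ or every member has $h(u,v)=2$. In both cases $h(u,v)=d$ for all $u\in H(v)$. We say that $v$ is \textit{tight with $u$} if $H(v)=\{u\}$ and $u$ is primary or exhausted. In that case $b(u)=d$.

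We first treat each unordered pair $\{u,v\}$ in which $v$ is tight with a primary cell $u$ and at least one of the two has a witness. These pairs are disjoint by Lemma~\ref{lem:primary}(i). Since $b(u)+b(v)=2$, the side accounts of a pair sum to $-2$.

Neither member is a witness of the other. This is clear for $u$, as $b(u)>0$. If $b(v)=0$, the back band of $v$ was blocked by $u$ when $v$ opened, so $v$ was idle when $u$ closed. Now let $y$ be a witness of one member $p$, and let $p^*$ be the other member. Then $y\ne p^*$ has the color of $p^*$, and is adjacent to a common neighbor $c$ of $u$ and $v$. The cell $p^*$ pays $c$ under (S2). By Lemma~\ref{lem:primary}(ii), applied to $v$ and its back neighbor $u$, the cell $y$ makes no side payment to $c$. So $p$ draws 2 through $y$, and this covers the pair.

Each needy cell $v$ outside these pairs is treated by the first applicable case below.
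\begin{enumerate}
\item \textit{A member of $H(v)$ has pinned $v$.} Then $d=1$, and this member is a witness with $a=1$. The cell $v$ draws 1 through it.

\item \textit{Some $u\in H(v)$ is neither primary nor exhausted.} By Lemma~\ref{lem:balance}(i), $s(u)\ge b(u)=d$. The cell $u$ gives $d$ to $v$ from its side account.
\end{enumerate}
In the remaining cases, $v$ is tight with some $u$. Otherwise $H(v)$ would contain two cells with $b=2$, both primary, contrary to Lemma~\ref{lem:primary}(i).
\begin{enumerate}
\setcounter{enumi}{2}
\item \textit{The cell $v$ has a witness $y$.} Since $v$ was not treated in a pair, $u$ is exhausted and $d=1$. Let $c$ be the common neighbor of $u$, $v$ and $y$. The cell $u$ pays $c$ under (S1), and $c$ is not a waiver by Lemma~\ref{lem:primary}(ii). So $c$ has claim 1 on this band, and $a(y)\le1$. The cell $v$ draws 1 through $y$.

\item \textit{The cell $v$ has no witness.} If $u$ is primary, it has no witness either. Apart from $u$, all neighbors that were active when $v$ closed are satellites as in Lemma~\ref{lem:primary}(iii).

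There is at least one such satellite. For $d=1$, this holds because $v$ is not a borrower. For $d=2$, the cell $u$ is primary with $b(u)=2$ and has no witness. All neighbors that were active when $u$ closed are then satellites as in Lemma~\ref{lem:primary}(iii), so $u$ is a center. The cell $v$ opened after $u$ closed and did not become a satellite, so it had another active neighbor.

Choose coordinates with $v=0$, $u=e_3$ and the satellite at $e_1$. Put $q=e_3+e_4$ and $q'=e_3+e_2$, as in Figure~\ref{fig:local}(b). The satellite took the band of the line through $e_2$, $u$ and $q$. By (L1) and (L2), $u$ makes no line payment to $e_2$. So the line account of $u$ is at least its claim $l$ on this band.
\begin{enumerate}
\item \textit{If $l\ge d$}, then $u$ gives $d$ to $v$ from its line account. This always applies when $d=2$.
\end{enumerate}
Otherwise $d=1$ and $l=0$, so the band was blocked when $u$ opened. No satellite blocked it. For primary $u$ this follows from Lemma~\ref{lem:primary}(iii), and a borrower has no satellite neighbor when it closes. The cell $e_2$ has claim 0 on the band. Therefore $q$ has claim 2 on it, is not a satellite, and closed before $u$ opened.

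In particular, $q$ has not pinned $u$. It follows that $b(q)>0$: either $u$ is primary and $q$ is not a witness, or $q$ is the only active neighbor of the borrower $u$ at its closing. As $b(u)=1$, we get $b(q)=1$.
\begin{enumerate}
\setcounter{enumii}{1}
\item \textit{If $u$ is primary}, then it is needy and $H(u)=\{q\}$. As $u$ is not a borrower, another neighbor was active when it closed. This neighbor must be a satellite in its back, so it is $q'$. The satellite $q'$ took the band of the line through $v$ and $e_2$, so $v$ makes no line payment to $e_2$. No neighbor had claimed or taken this band when $v$ closed, so $v$ has claim 2 on it. The cell $v$ covers its deficit from its own line account.

\item \textit{If $u$ is exhausted}, then $q$ gives 1 to $v$ from its side account. Here $a(q)\le1$, because $q$ closed before $v$ and $v$ pays $e_4$ under (S2). By Lemma~\ref{lem:primary}(ii), $q$ makes no side payment to $e_4$.
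\end{enumerate}
\end{enumerate}

\noindent\textit{No account is overdrawn.}
By Lemma~\ref{lem:primary}(i), a cell serves at most one needy neighbor in Cases 2 and 4(a). In Case 4(b), the only primary neighbor of $v$ is $u$, and $v\notin H(u)$. So nobody else uses the line account of $v$. This settles the line accounts. For the side accounts, we distinguish the givers by their value of $b$.
\begin{itemize}
\item \textit{$b=0$.} The giver is a witness. It has one primary neighbor, which draws at most once, and $s(y)\ge\delta-\mu$.

\item \textit{$b=1$.} The giver $q$ is used in Case 2 or Case 4(c). Suppose that it is used in both, in Case 2 for a needy cell $p$ and in Case 4(c) with an exhausted neighbor $u$. Then $p$ and $u$ are distinct back neighbors of $q$ and share a front cell of $q$. By Lemma~\ref{lem:primary}(ii), $u$ makes no side payment to that cell. This contradicts $P(u)=3$.

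Case 2 alone is affordable. If $q$ serves $j$ needy cells in Case 4(c), these have the color of $q$ and pay $j$ distinct front cells of $q$ under (S2). The cell $q$ makes no side payment to these front cells. Hence $P(q)\le3-j$ and $s(q)\ge a(q)-\beta(q)+j\ge j$.

\item \textit{$b=2$ and $a=2$.} The giver is used only in Case 2, at most once.

\item \textit{$b=2$ and $a\le1$.} Call the giver $w$, and suppose that it supplies a positive amount in $j$ draws. When $w$ closed, it had a front neighbor $g^*$ with $h(g^*,w)=2-a(w)$. Let $y^*$ be the neighbor of $w$ opposite to $g^*$. It is the only back neighbor not adjacent to $g^*$.

A needy cell served by $w$ in Case 2 closed after $w$ with an idle front, so it is $y^*$. In a draw with $\mu=2$, Fact~\ref{fact:first} shows that both $g$ and $g'$ were still idle after $w$ closed, so the witness is $y^*$. The cell $y^*$ is used in at most one draw, and a witness used in a draw is not primary. Thus $w$ gives at most $j+2$ in total.

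The $j$ draws belong to distinct primary cells of the color of $w$, so their cells $g$ are distinct. They all differ from $g^*$, and $w$ makes no side payment to them. If $a(w)=1$, then $P(w)\le3-j$. If $a(w)=0$, then $g^*$ receives no side payment either, and $P(w)\le2-j$. In both cases $s(w)\ge j+2$.
\end{itemize}

\noindent\textit{Satellites.}
A satellite with a negative balance receives 1 from its center $x$. By Lemma~\ref{lem:balance}(ii), exactly one of their two common neighbors is in $I$. So $x\notin I$ has at most two neighbors in $I$, and its initial balance is at least $12-2\cdot4=4$. It has at most three satellites, since no two are adjacent.

The only other transfer that $x$ can make is a single gift of 2 to a needy neighbor $v$. In that event, the neighbors of $x$ in $I$ are the two common neighbors of $x$ and $v$. Each satellite served by $x$ is adjacent to one of them and differs from $v$, so there are at most two. Thus $x$ gives at most 4 in all cases. All balances are now nonnegative.

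\medskip\noindent\textit{Open cells.}
An open satellite $u$ gives nothing away. It pays at most 4 to $I$ under (L2), so its balance is at least $2-\rho(u)$, as required.

Let $u\notin I$ be any other open cell. It makes no payments under (L2) or (S2). Let $E$ be the sum of its transfers to other cells and its payments to $I$ under (S3). Let $\rho'$ be the amount of mutual payments that it receives from outside $I$. Its mutual payments to $I$ total $\rho(u)-\rho'$, so its final balance is at least $2+k(u)-\rho(u)+\rho'-E$. It remains to prove that
$$E\le\rho'+\min\{f(u),2\}.$$

The payments to $I$ under (S3) total at most 2, because $u$ either has only two neighbors in $I$ or is regular with $a(u)=0$. If there is such a payment, then both bands shared with the borrower were blocked when $u$ opened, so $f(u)\ge2$. This proves the inequality if $u$ makes no transfer.

An open cell makes a transfer only in Case 2 or as a witness, and not in both ways. In Case 2 it gives 1 to a needy cell $v$ with $b(v)=1$. Then $v$ pays $u$ under (S1), so $\rho'\ge1$, which accounts for the gift.

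Finally, suppose that a primary cell $p$ draws through $u$. A payment of $u$ to $I$ under (S3) can go only to $g'$ and is counted in $\mu$. Hence $E\le\delta\le2$. We have $f(u)\ge1$, and we are done if $f(u)\ge2$. If $f(u)=1$, then $u$ has claim 1 on the line band shared with $p$. This band was not blocked when $p$ opened: the other neighbor of $p$ on this line is a front cell and was idle, and Lemma~\ref{lem:primary}(iii) excludes satellites. So $p$ has claim 1 on it and pays $u$ under (L1). Hence $\rho'\ge1$.
\end{proof}

\begin{lem}\label{lem:block}
Let $V$ be a finite set containing all active cells. Let $I$ be a random independent subset of $V$, and put $o_v=\Pr[v\in I]$. Suppose that $o_v\le1/2$ for every open cell. Then
$$\sum_{v\in V}\bigl(n(v)-12o_v\bigr)\ge\sum_{v\in V}\varphi(v),\qquad\text{where}\quad
\varphi(v)=\begin{cases}
2-(12-2f(v))\,o_v&\text{if $v$ is idle,}\\
\max\{2-f(v),0\}\,o_v&\text{if $v$ is open,}\\
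0&\text{if $v$ is closed.}
\end{cases}$$
\end{lem}
\begin{proof}
For $v\in I$, put $X_v=n(v)+\inc(v)-12$. For $v\notin I$, let $X_v$ be its balance after the transfers of Lemma~\ref{lem:transfer}. All payments to $I$ come from outside $I$, so $\sum_vX_v=\sum_vn(v)-12|I|$. It suffices to show that $\mathrm{E}[X_v]\ge\varphi(v)$. For idle and closed cells, this follows directly from Lemmas~\ref{lem:income} and~\ref{lem:transfer}. For an open cell, put $t=k(v)-\rho(v)$ and $\gamma=\max\{2-f(v),0\}$. The same lemmas and $1-o_v\ge o_v$ give
$$\mathrm{E}[X_v]\ge-t\,o_v+(1-o_v)\max\{t+\gamma,0\}\ge\gamma\,o_v.\qedhere$$
\end{proof}

\noindent\textbf{The Competitive Ratio:}

We now consider all $m$ blocks at the end of a run of \alg. Let $A_v$ and $O_v$ be the numbers of requests accepted at $v$ by the algorithm and by the optimum. Choose one of the $\omega$ frequencies uniformly at random, and let $I$ be the set of cells in which the optimum uses it. Then $I$ is independent and $o_v=O_v/\omega$. Let $N_v$ and $\Phi_v$ be the sums of $n(v)$ and $\varphi(v)$ over the blocks. Call $v$ \textit{busy} if it is active in some block.

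A cell that is not closed in every block has rejected nothing, so it satisfies $O_v\le A_v$. A cell reserves at most 12 frequencies per block. Hence such a cell has $o_v\le12m/\omega\le1/2$, and Lemma~\ref{lem:block} applies to every block.

\begin{lem}\label{lem:busy}
If $v$ is busy, then $\Phi_v\ge0$.
\end{lem}
\begin{proof}
Only a block in which $v$ is idle can contribute a negative amount, so assume that there is one. Then $v$ is closed in no block. Writing $o=o_v$, we have
\begin{equation}\label{eq:demand}
N_v\ge A_v\ge O_v\ge24m\,o.
\end{equation}
Let $F$ be the largest value of $f(v)$ over the blocks in which $v$ is open. The algorithm always opens a block with the fewest blocked bands, and blocked bands stay blocked. So $f(v)\ge F$ in every block in which $v$ is idle.

If $(12-2F)o\le2$, all contributions are nonnegative. Otherwise put $z=24o-2>2$ and
$$\lambda=\frac{(12-2F)o-2}{z},\qquad\text{so that}\quad 0<\lambda\le\frac12-\frac1z.$$
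We claim that $\varphi(v)\ge\lambda(n(v)-24o)$ in every block. Together with (\ref{eq:demand}), this proves the lemma. If $v$ is idle, the claim follows from the choice of $\lambda$. If $v$ is open, we may assume that $n(v)>24o$, and there are three cases.
\begin{itemize}
\item $f(v)\ge2$. Then $F\ge2$, so $o>1/4$. But $n(v)\le6$, so this case does not occur.
\item $f(v)=1$. Then $n(v)=6$ and $\varphi(v)=(z+2)/24$. The inequality $(\frac12-\frac1z)(4-z)\le\frac{z+2}{24}$ is equivalent to $13z^2-70z+96\ge0$.
\item $f(v)=0$. Then $n(v)=7$ and $\varphi(v)=(z+2)/12$. The inequality $(\frac12-\frac1z)(5-z)\le\frac{z+2}{12}$ is equivalent to $7z^2-40z+60\ge0$.
\end{itemize}
The two quadratics have discriminants $-92$ and $-80$, so both inequalities hold.
\end{proof}

\begin{thm}\label{thm:main}
Let $\omega\ge24$ and $m=\lfloor\omega/24\rfloor$. For every request sequence $\sigma$ in a cellular network, the deterministic algorithm \alg{} satisfies
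$$O(\sigma)\le2\Bigl(1+\frac1m\Bigr)\Bigl(1+\frac2m\Bigr)A(\sigma).$$
In particular, its asymptotic competitive ratio is at most 2.
\end{thm}
\begin{proof}
Let $V$ be the set of cells with requests. Summing Lemma~\ref{lem:block} over the blocks gives
$$\sum_{v\in V}(N_v-12m\,o_v-\Phi_v)\ge0.$$
A cell that is not busy contributes $-2f(v)o_v\le0$ in each block. Dropping these cells and using Lemma~\ref{lem:busy}, we get
$$\sum_{v\text{ busy}}N_v\ge12m\sum_{v\text{ busy}}o_v.$$
The busy cells together reserve at least $\sum_{v\text{ busy}}N_v$ frequencies.

A cell makes a step only when it has used all its reserved frequencies. A step reserves at most five more, and one of them is used at once. So a busy cell has at most four unused reserved frequencies. It has also used its $2m$ private frequencies, and therefore reserves at most $(1+2/m)A_v$ frequencies. A cell that is not busy has $A_v\ge O_v\ge12m\,o_v$. Altogether,
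$$\Bigl(1+\frac2m\Bigr)A(\sigma)\ge12m\sum_{v\in V}o_v=\frac{12m}{\omega}\,O(\sigma).$$
The theorem follows from $\omega<24(m+1)$.
\end{proof}

No algorithm has a smaller asymptotic ratio. The following bound is due to Caragiannis et al.~\cite{CKP08} and Ye et al.~\cite{YHZ10}. We include a short proof that covers every $\omega$.

\begin{thm}[\cite{CKP08,YHZ10}]\label{thm:lower}
Suppose that the network contains a cell together with its six neighbors. For every $\omega$, every deterministic or randomized algorithm has competitive ratio at least 2.
\end{thm}
\begin{proof}
Send $\omega$ requests to the cell $0$, and stop with probability $1/2$. Otherwise, send $\omega$ requests to each of $e_0$ and $e_3$. Then choose $\{e_2,e_4\}$ or $\{e_1,e_5\}$ uniformly at random, and send $\omega$ requests to each chosen cell. The optimum is $\omega$ if we stop and $3\omega$ otherwise, so its expectation is $2\omega$.

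Fix a deterministic algorithm and a frequency. If the frequency is used at $0$, it is used exactly once. If not, let $x_0,x_3\in\{0,1\}$ indicate its use at $e_0$ and $e_3$ when the sequence continues. Its expected number of uses is at most
$$\tfrac12\Bigl(x_0+x_3+\tfrac12\cdot2(1-x_3)+\tfrac12\cdot2(1-x_0)\Bigr)=1.$$
So the algorithm accepts at most $\omega$ requests in expectation. By averaging, the same holds for randomized algorithms.
\end{proof}

In the whole tiling, independent repetitions at distant places give the same bound for sequences with an arbitrarily large optimum.

\section{Call Control in Cellular Networks with One Frequency}

With one frequency, there is no bandwidth to divide. A randomized algorithm can instead simulate one block and follow a random frequency of that block.\\

\noindent\textbf{Algorithm \textsc{Reserve1}:}
\begin{enumerate}
\item Before the first request, choose one of the 24 frequencies of a simulated block uniformly at random.
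\item At the first request in a cell $v$, open $v$ and immediately close it in the simulation. Accept the request if and only if $v$ has reserved the chosen frequency.
\item Reject all later requests in $v$.
\end{enumerate}

\begin{thm}\label{thm:rand}
In cellular networks with $\omega=1$, algorithm \textsc{Reserve1} is 2-competitive against an oblivious adversary. This ratio is optimal.
\end{thm}
\begin{proof}
By Fact~\ref{fact:feasible}, the accepted calls do not interfere. The simulation does not depend on the random choice, and every cell with a request is closed. Apply Lemma~\ref{lem:block} to the set $V$ of these cells, with $I$ the fixed set of cells served by the optimum. It shows that the cells of $V$ reserve at least $12|I|$ frequencies in total. Each frequency is chosen with probability $1/24$, so the expected number of accepted requests is at least $|I|/2$. Optimality follows from Theorem~\ref{thm:lower}.
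\end{proof}

\section{Concluding Remarks}

For permanent calls in hexagonal networks with interference between adjacent cells, the optimal asymptotic competitive ratio is 2, and a deterministic local algorithm attains it. With one frequency, the optimal randomized ratio is also 2. Our results do not determine the ratio for each fixed bandwidth. In particular, we do not know whether a randomized algorithm can be exactly 2-competitive for every $\omega$, or whether deterministic algorithms need the term $O(1/\omega)$. It would also be interesting to find the optimal ratio when interference reaches beyond adjacent cells.

\end{document}
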